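# PRIVATE UNTIL SOLD: THE PURCHASE COMPLEXITY OF LEARNING UNDER LOCAL DIFFERENTIAL PRIVACY

Claude

*Autonomous unpublished manuscript*

## Abstract

In provider-side data valuation, a buyer broadcasts a valuation function, and each provider evaluates it on its own record and decides whether to sell. That decision also reveals information. We require local differential privacy (LDP) for everything a provider does before a sale, refusals included, and ask how many records the buyer must then purchase in order to learn. We determine this number for every binary hypothesis class, up to a class-dependent constant. For excess error $\epsilon$ and noise level $\nu$, it is zero if the class has a positive margin. Otherwise it is $\Theta(1+\nu/\epsilon)$ if the Littlestone dimension is finite, and $\Theta(\log(1/\epsilon)+\nu/\epsilon)$ if only the VC dimension is finite. If the buyer instead chooses the sellers from their private reports, both nonzero rates become $\Theta(1/\epsilon)$. For noiseless data we also obtain the optimal dependence on the VC dimension, together with the optimal number of providers.

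## 1 Introduction

A buyer of training data wants to pay only for the records it needs, and providers want to keep their records until they are paid. PIVOTS (Anonymous, 2026) serves both aims by moving valuation to the providers. The buyer builds a valuation function from locally private reports and broadcasts it. Every provider evaluates the function on its exact record and decides whether to sell. That paper bounds the error of the values and proves that the reports are private.

The final decision lies outside its guarantee. The buyer sees who declines, and a provider that declines exactly when its value is low reveals with certainty that its record lies in a set the buyer chose. One repair is to let the buyer pick the sellers from the reports. Another is to randomize the decisions, which keeps valuation on the provider side but might remove its benefit. We therefore ask: *If refusals must be private too, how many purchases does provider-side valuation save?*

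The closest benchmark is learning from private data together with randomly drawn public records. There, every VC class that cannot be learned with pure privacy alone needs $\Theta(1/\epsilon)$ raw records (Alon et al., 2019a; Hopkins et al., 2022). We show that self-selection lowers this number at least exponentially for clean data, and we determine how the saving shrinks with noise.

The paper makes four contributions.

- We define *LDP until sale*, which covers reports and refusals together (Section 2).
- We give a protocol, SIEVE, that learns any VC class with $O(\log(1/\epsilon)+\nu/\epsilon)$ purchases. The main difficulty is to avoid a logarithmic factor on the noise term (Section 3).
- We prove matching lower bounds for each class, against fully interactive protocols with any finite number of providers. Exactly four regimes occur (Sections 4.1–4.2).
- For noiseless data, VC dimension $d$ and privacy level $\alpha\le1$, we show that $O(d\log(1/\epsilon))$ purchases from $O(d/(\alpha\epsilon))$ providers suffice. Both orders are optimal in the worst case (Section 4.3).

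## 2 Preliminaries

### 2.1 The buyer's task

Providers hold i.i.d. records $z_i=(x_i,y_i)$ from an unknown distribution $P$ on $\mathcal Z=\mathcal X\times\{-1,1\}$. To avoid measurability questions, $\mathcal X$ is countable, for example the rational points of a cube. The buyer starts with no raw records and competes with a nonempty class $\mathcal H\subseteq\{-1,1\}^{\mathcal X}$.

Write $\mathrm{err}(f)=P(f(X)\ne Y)$, and let $\mathcal P_\nu$ contain the distributions under which some $h\in\mathcal H$ has error at most $\nu$. Throughout, $0<\epsilon\le1/8$ and $0\le\nu\le1/2$.

**Three notions of complexity.** The *VC dimension* is the largest size of a set on which $\mathcal H$ realizes all labelings. The *Littlestone dimension* is the least $L$ for which some deterministic online learner makes at most $L$ mistakes on every sequence labeled by a member of $\mathcal H$ (Littlestone, 1988). The class has a *positive margin* if there are $\gamma>0$ and unit vectors $u_h,v_x$ in a Hilbert space with $h(x)\langle u_h,v_x\rangle\ge\gamma$ for all $h,x$.

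A positive margin implies finite Littlestone dimension by the perceptron bound, and this in turn implies finite VC dimension.

### 2.2 Local differential privacy until sale

A protocol has $N<\infty$ providers and at most $R<\infty$ steps. The buyer draws its coins at the start, and these form part of the history. At each step the history determines a provider that has not sold and a channel with countably many outputs. The provider applies the channel to its record. One possible message is `sell`, after which the record is disclosed. At the end the buyer outputs an arbitrary classifier $\hat f$.

Providers may keep secret coins between steps. The channel is then the conditional law of the next message. For a history $t$, let $L_i(t,z)$ be the product of the probabilities, given record $z$, of the messages that provider $i$ sent in $t$.

**Definition 2.1** ($\alpha$-LDP until sale)**.** Let $0<\alpha<\infty$. A protocol is $\alpha$-LDP until sale if, for every possible history $t$ and every provider $i$ that has not sold in $t$,
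$$L_i(t,z)\le e^\alpha L_i(t,z')\qquad\text{for all }z,z'\in\mathcal Z.\tag{1}$$
It is *buyer-side* if each channel outputs `sell` either always or never.

In a buyer-side protocol, the buyer names the sellers using all earlier reports and purchases.

**Definition 2.2** (Purchase complexity)**.** A protocol is $(\epsilon,\nu)$-*accurate* if $\mathbb E\,\mathrm{err}(\hat f)\le\inf_{h\in\mathcal H}\mathrm{err}(h)+\epsilon$ for all $P\in\mathcal P_\nu$. Its *cost* is the supremum over $\mathcal P_\nu$ of its expected number of purchases. Let $m(\epsilon,\nu)$ be the infimum cost of accurate protocols satisfying (1), and let $m^{\rm buy}(\epsilon,\nu)$ be the same infimum over buyer-side protocols.

## 3 Methodology of SIEVE

SIEVE (**S**eller-side **I**terativ**E** **V**aluation and r**E**finement) repeats three operations. It values records from a private histogram, lets providers sell according to those values, and uses the purchases to refine the histogram.

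### 3.1 Offers with private refusals

Let $q=1-e^{-\alpha}$. Given a valuation $w:\mathcal Z\to[0,1]$ and an intensity $\lambda>0$, the procedure $\mathrm{Offer}(w,\lambda)$ addresses $n=\lceil\lambda/q\rceil$ new providers. Each sells with probability $\lambda w(z)/n$, and the procedure returns the purchased features.

A refusal has probability in $[e^{-\alpha},1]$ for every record, so (1) holds. The expected number of purchases is $\lambda\mathbb E_Pw$.

### 3.2 Histogram valuation

For a finite partition $\Pi$ of $\mathcal X$, let $\Pi(x)$ be the cell containing $x$. Let $\mathrm{err}(\Pi)$ be the error of the cellwise majority vote. We use the valuation
$$w_\Pi(x,y)=P\big(Y\ne y\mid X\in\Pi(x)\big),\qquad\text{which satisfies}\quad\mathbb E_Pw_\Pi\le2\,\mathrm{err}(\Pi).\tag{2}$$
It is set to zero on null cells.

This quantity also drives the threshold nearest-neighbor Shapley value used by PIVOTS. Consider a record near a validation point that has $C\ge1$ other neighbors, a fraction $w$ of which disagree with the record's label. Equation (6) of Anonymous (2026) gives the record a value of magnitude $\{1/2+(H_{C+1}-1)w\}/(C+1)$, where $H_k$ is the $k$th harmonic number. As in PIVOTS, the buyer estimates (2) from private cell–label reports.

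### 3.3 Refinement by purchased records

For a finite $S\subseteq\mathcal X$, let $\Pi[S]$ be the refinement of $\Pi$ in which two points $x,x'$ of a cell stay together exactly when
$$\{(h|_S,h(x)):h\in\mathcal H\}=\{(h|_S,h(x')):h\in\mathcal H\}.\tag{3}$$
It has at most $3^{2^{|S|}}|\Pi|$ cells and becomes finer as $S$ grows.

In Algorithm 1, $d$ is the VC dimension, $\theta=9/10$, and $J$ is the least integer with $5\theta^J\le\epsilon/2$. The constants $K$ and $\ell$ depend only on $d$.

**Algorithm 1** (SIEVE)

1. Start with $\Pi_0=\{\mathcal X\}$.
2. For $j=0,\dots,J-1$, run the following *phase* with $\Pi=\Pi_j$ and $\lambda=K\theta^{-j}$.
   - Set $S\leftarrow\mathrm{Offer}(w_\Pi,\lambda)$.
   - For $r=d+1,\dots,1$, run $\ell$ independent *branches*. Each branch obtains $T\leftarrow\mathrm{Offer}(w_\Pi,\lambda)$ and then $U\leftarrow\mathrm{Offer}(w_{\Pi[S\cup T]},\lambda)$. When all $\ell$ branches have finished, add their purchases to $S$.
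   - Set $\Pi_{j+1}=\Pi[S]$.
3. Output the cellwise majority vote on $\Pi_J$.

**Proposition 3.1** (Private implementation)**.** *For every $\eta>0$, Algorithm 1 can be implemented under (1) with finitely many providers, adding at most $\eta$ to its expected error and to its expected number of purchases, uniformly in $P$.*

## 4 Theoretical Guarantees

### 4.1 General upper bounds

**Theorem 4.1.** *Let $\mathcal H$ have VC dimension $d<\infty$.*

*(a) $m(\epsilon,\nu)\le C_d\{\log(1/\epsilon)+\nu/\epsilon\}$ and $m^{\rm buy}(\epsilon,\nu)\le C_d/\epsilon$.*

*(b) If the Littlestone dimension is $L<\infty$, then $m(\epsilon,\nu)\le C_L(1+\nu/\epsilon)$.*

*(c) If $\mathcal H$ has a positive margin, then $m(\epsilon,\nu)=m^{\rm buy}(\epsilon,\nu)=0$.*

Algorithm 1 attains the first bound without knowing $\nu$. A phase removes a constant fraction of the remaining avoidable error with a *constant* number of offers, even when the misclassified records are a vanishing fraction of their cells. Shrinking the surrounding mass by a constant factor per offer, as in boosting, would take logarithmically many offers. Each of these would also purchase noise.

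### 4.2 Matching lower bounds and resulting rates

**Theorem 4.2.**

*(a) If $\mathcal H$ has no positive margin, then*
$$m(\epsilon,\nu)\ge\frac34\max\Big\{1,\Big\lfloor\frac{\nu}{4\epsilon}\Big\rfloor\Big\},\qquad m^{\rm buy}(\epsilon,\nu)\ge\frac{3e^{-\alpha}}{32\epsilon}.$$

*(b) If $\mathcal H$ has infinite Littlestone dimension, then $m(\epsilon,\nu)\ge\log(1/(2\epsilon))$.*

A class of infinite VC dimension cannot be learned from any fixed finite sample, even without privacy. The two theorems therefore cover all classes.

**Corollary 4.3** (Classification)**.** *The following rates hold uniformly in $\epsilon$ and $\nu$. The constants depend only on $\mathcal H$, and in the last column also on $\alpha$.*

| Class $\mathcal H$ | Providers decide: $m$ | Buyer decides: $m^{\rm buy}$ |
|---|---|---|
| Positive margin | $0$ | $0$ |
| No positive margin, finite Littlestone dimension | $\Theta(1+\nu/\epsilon)$ | $\Theta(1/\epsilon)$ |
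| Infinite Littlestone dimension, finite VC dimension | $\Theta(\log(1/\epsilon)+\nu/\epsilon)$ | $\Theta(1/\epsilon)$ |
| Infinite VC dimension | $\infty$ | $\infty$ |

Singletons belong to the first row. Lines in the disjoint union of the planes $\mathbb F_p^2$ belong to the second (see Feldman & Xiao, 2015). Thresholds, halfspaces and Euclidean balls belong to the third.

Once $\nu\ge\epsilon\log(1/\epsilon)$, provider-side valuation multiplies the number of purchases by $\Theta(\nu)$ in both middle rows. Its advantage is thus a constant factor at a constant noise level, and at least exponential for clean data.

### 4.3 Dimension and pool size without noise

Theorem 4.1 does not economize on providers or on the dependence on $d$. For $\nu=0$, a simpler protocol does both. Let $\mathcal H_d$ contain the functions on $\{0,1,2,\dots\}$ with $h(0)=-1$ and at most $d$ sign changes. Its VC dimension is $d$.

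**Theorem 4.4.** *Let $\alpha\le1$ and $d\ge1$. Every class of VC dimension $d$ has an $(\epsilon,0)$-accurate protocol satisfying (1) with cost $O(d\log(1/\epsilon))$ and $N=O(d/(\alpha\epsilon))$, with absolute constants. For $\mathcal H_d$, every $(\epsilon,0)$-accurate protocol satisfying (1), with cost $m$ and $N$ providers, obeys*
$$m\ge d\log\frac1{2\epsilon},\qquad\alpha N+2m\ge\frac d{8\epsilon}.\tag{4}$$

## 5 Conclusion and Discussion

Provider-side valuation remains useful when refusals are protected. The number of records that must change hands is governed by the noise level and by three classical properties of the class. The rate for $m$ does not depend on $\alpha$.

The results have limits. Providers are assumed to follow the protocol, so prices and incentives are not modeled. SIEVE is not computationally efficient, its constant $C_d$ is large, and its histograms can require an enormous pool. The best tradeoff between $N$, $d$ and purchases under noise remains open.

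The lower bounds concern worst-case distributions and use the finite bound on the number of steps. That bound cannot be dropped. For thresholds on $\{1,\dots,T\}$, an auction that invites positive records at $1,2,\dots,T$ in turn needs one purchase, but its length grows with $T$.

## A Protocol Details and Privacy Guarantees

*Proof of Proposition 3.1.* The number of providers addressed by offers is fixed in advance. Hence the number of purchases and the number of cells have deterministic bounds.

Whenever a histogram is needed, ask a new group of providers to report their cell–label pairs by $\alpha$-randomized response. For any $\eta'>0$, a large enough group yields a nonnegative estimate $\hat p$ of the histogram $p$ with $\mathbb E\|\hat p-p\|_1\le\eta'$. Each provider sends one report or answers one offer, so (1) holds.

In a cell with label masses $p_+,p_-$, put $s=\hat p_+/(\hat p_++\hat p_-)$, with $s=1/2$ if the denominator vanishes. Then
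$$|p_+-s(p_++p_-)|=|(1-s)(p_+-\hat p_+)-s(p_--\hat p_-)|.$$
Summing over cells gives $\mathbb E_P|\hat w_\Pi-w_\Pi|\le\|\hat p-p\|_1$. The exact and estimated runs can therefore be coupled to make the same purchases, except with probability at most $\eta'$ times the sum of all intensities. The estimated majority vote has error at most $\mathrm{err}(\Pi)+\|\hat p-p\|_1$. Take $\eta'$ small enough. □

We work with exact histograms from now on. The same argument covers the variants in Appendix C.1.

**Lemma A.1** (Thinning)**.** *Suppose $w(z)P(z)\ge\kappa Q(z)$ for all $z$, where $Q$ is a distribution, $\kappa>0$ and $\lambda\kappa\ge2k$. Then $\mathrm{Offer}(w,\lambda)$ can be coupled with $k$ i.i.d. draws from $Q$ so that all of them are purchased, except with probability at most $4/(\lambda\kappa)$.*

*Proof.* Mark a purchased record $z$ with probability $\kappa Q(z)/(w(z)P(z))$. Given their number, the marked records are i.i.d. from $Q$. Their number is binomial with mean $\lambda\kappa$. Append independent draws if fewer than $k$ are marked, and bound the probability of that event by Chebyshev's inequality. □

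## B Progress of One Phase

We use three standard facts about set families of VC dimension at most $d$.

- There is $k(d,\delta)<\infty$ such that, for any distribution, $k(d,\delta)$ i.i.d. points hit every member of measure at least $\delta$, with probability at least $1-\delta$ (Haussler & Welzl, 1987).
- The family cuts out at most $(n+1)^d$ subsets of $n$ points (Sauer's lemma).
- The dual family has VC dimension below $2^{d+1}$ (Assouad, 1983).

Fix $h^\star\in\mathcal H$, and call a record *clean* if $y=h^\star(x)$. For $A\subseteq\mathcal X$, let $a_y(A)$ be the mass of clean records in $A$ with label $y$, and let $b(A)$ be the mass of the remaining records in $A$. Call $A$ *noisy* if $b(A)\ge a_+(A)+a_-(A)$. Null sets are noisy, and so are disjoint unions of noisy sets. Define
$$\Gamma(\Pi)=\min_F\sum_{A\in\Pi,\ A\not\subseteq F}\min\{a_+(A),a_-(A)\},\tag{5}$$
where $F$ ranges over the noisy unions of cells.

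**Lemma B.1.** *Refinement does not increase $\Gamma$, and $\Gamma(\Pi)\le\mathrm{err}(\Pi)\le\mathrm{err}(h^\star)+\Gamma(\Pi)$.*

*Proof.* A refinement can use the same $F$, and splitting a cell cannot increase the sum of the minima. Taking $F=\emptyset$ gives the first inequality. For the second, take an optimal $F$. On $F$, one of the two constant classifiers errs on mass at most $P(X\in F)/2\le b(F)$. On any other cell, the clean majority label errs on mass at most $\min\{a_+,a_-\}+b$. □

**Lemma B.2** (Progress)**.** *There are $K$ and $\ell$, depending only on $d$, with the following property. If $\lambda\Gamma(\Pi)\ge K$, then with probability at least $1/2$ a phase returns a partition $\Pi^{\rm new}$ with $\Gamma(\Pi^{\rm new})\le\frac34\Gamma(\Pi)$.*

*Proof.* Write $\Gamma=\Gamma(\Pi)$. Choose an optimal $F$ in (5) that contains every noisy cell, and let $f$ be the cellwise clean majority label. The event
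$$\{X\notin F,\ Y=h^\star(X)\ne f(X)\}$$
has mass $\Gamma$. Let $Q$ be the law of $X$ given this event. We identify a clean record with its feature.

The family $\mathcal C=\{\{x:h(x)=f(x)\}:h\in\mathcal H\}$ has VC dimension $d$. Its member $C^\star=\{h^\star=f\}$ satisfies $Q(C^\star)=0$.

**Step 1: What the offers supply.** On a cell that is not noisy, in any partition, the valuation (2) satisfies
$$w(x,y)\ge\frac{a_{-y}}{2(a_++a_-)}.\tag{6}$$
In particular, $w_\Pi P\ge(\Gamma/4)Q$. By Lemma A.1, an offer with valuation $w_\Pi$ contains any prescribed number of i.i.d. draws from $Q$, except with probability at most $16/K$, once $K$ is large.

The second offer in a branch has the following property.

$(\ast)$ *Let $\Pi'$ refine $\Pi$, with $\Gamma(\Pi')>3\Gamma/4$. Let $g$ be a union of cells of $\Pi'$ with $Q(g)\ge1/2$. Then $\mathrm{Offer}(w_{\Pi'},\lambda)$ returns a point of $g\cap C^\star$, except with probability at most $e^{-K/16}$.*

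To prove $(\ast)$, replace $g$ by $g\setminus F$, which has the same $Q$-measure. Add to $F$ the noisy cells of $\Pi'$ inside $g$, and use the resulting set in (5) for $\Pi'$. The cells outside $F\cup g$ contribute at most $\Gamma Q(g^c)\le\Gamma/2$. Hence the cells of $g$ that are not noisy satisfy $\sum\min\{a_+,a_-\}>\Gamma/4$.

In each such cell, the clean records with label $f(x)$ lie in $C^\star$. By (6), their $w_{\Pi'}P$-mass is at least
$$\frac{a_+a_-}{2(a_++a_-)}\ge\frac{\min\{a_+,a_-\}}4.$$
The total is at least $\Gamma/16$, so the offer misses these records with probability at most $e^{-\lambda\Gamma/16}$. This proves $(\ast)$.

**Step 2: Containment probabilities.** For $V\subseteq\mathcal C$, let $\rho_r(V)$ be the probability that $r$ i.i.d. draws from $Q$ lie in a common member of $V$. Thus $\rho_0(V)=1$ whenever $V\ne\emptyset$. Let $V(S)$ be the set of members of $\mathcal C$ that agree with $C^\star$ on $S$. It always contains $C^\star$.

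Set $\eta=1/(6d+10)$, $\ell=k(d,\eta)$ and $\delta_0=1/2$. For $r=1,\dots,d+1$, set
$$k_r=k(2^{d+1},\delta_{r-1}/4),\qquad\delta_r=\frac{\eta}{2\ell k_r}.$$
The constant $K$ is chosen last.

Take $k+d+1$ i.i.d. draws from $Q$. By exchangeability and Sauer's lemma, the probability that some member of $\mathcal C$ contains the last $d+1$ draws and none of the first $k$ is at most
$$(k+d+2)^d\Big/\binom{k+d+1}{d+1}.$$
Choose $k$ so that this is at most $\eta\delta_{d+1}$. Draws from $Q$ lie outside $C^\star$, so Markov's inequality and Step 1 show that the first offer gives
$$\rho_{d+1}(V(S))\le\delta_{d+1},\tag{7}$$
except with probability at most $2\eta$ when $K$ is large.

**Step 3: One iteration.** Condition on the past before iteration $r$. Write $V=V(S)$, and suppose that $\rho_r(V)\le\delta_r$. Say that a branch *wins* if $\Gamma(\Pi[S\cup T])\le3\Gamma/4$.

In one branch, couple $T$ with i.i.d. tuples $\tau_1,\dots,\tau_{k_r}\sim Q^{r-1}$ as in Step 1. For $r=1$ these tuples are empty. Define
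$$g=\{x:\text{ there is no }j\text{ for which some member of }V\text{ contains both }x\text{ and }\tau_j\}.$$
Then $\mathbb EQ(g^c)\le k_r\delta_r=\eta/(2\ell)$, so $Q(g)\ge1/2$ except with probability at most $\eta/\ell$. If the tuples have been purchased, membership in $g$ depends only on $f(x)$ and on the set in (3) formed with $S\cup T$. In that case $g$ is a union of cells of $\Pi[S\cup T]$.

Let $\xi$ be the first point of $U$ in $g\cap C^\star$. If there is none, let $\xi=\bot$, an extra point that belongs to no member of $\mathcal C$. The branches yield i.i.d. points $\xi_1,\dots,\xi_\ell$. Their common law $D$ is determined by the past.

By Step 1, for large $K$, either some branch wins or all $\xi_b$ differ from $\bot$, except with probability at most $2\eta$. Put
$$V^+=\{C\in V:D(C)>1/2\}.$$
Apply the choice of $\ell$ to the complements of members of $\mathcal C$. Except with probability at most $\eta$, every member of $V$ that contains all the $\xi_b$ lies in $V^+$. Each $\xi_b\ne\bot$ is a purchased point of $C^\star$. Therefore, except with probability at most $3\eta$, either some branch wins or the updated set $S'$ satisfies $V(S')\subseteq V^+$.

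**Step 4: The family $V^+$ contains few $(r-1)$-tuples.** The point $\xi$ depends on the sampled tuples, so we need a bound that is uniform in $\xi$. We obtain one by fixing witnesses.

For every $(r-1)$-tuple $\tau$, choose $C_\tau\in V^+$ containing $\tau$, and put $C_\tau=\emptyset$ if there is none. For $x\in\mathcal X\cup\{\bot\}$, let
$$B_x=\{\tau:x\in C_\tau\}.$$
The family $\{B_x\}$ is determined by the past. If it shatters a set of tuples, then the dual of $\mathcal C$ shatters their witnesses. Its VC dimension is therefore below $2^{d+1}$.

The set $B_\xi$ contains none of $\tau_1,\dots,\tau_{k_r}$. Indeed, $B_\bot$ is empty, and for $\xi\in g$ the relation $\xi\in C_{\tau_j}$ would contradict the definition of $g$. The choice of $k_r$ now gives
$$\mathbb E\,Q^{r-1}(B_\xi)\le\frac{\delta_{r-1}}4+\frac{\delta_{r-1}}4.$$
By Fubini's theorem, the left side equals $\mathbb E_{\tau\sim Q^{r-1}}D(C_\tau)$, which is at least $\rho_{r-1}(V^+)/2$. Hence $\rho_{r-1}(V^+)\le\delta_{r-1}$.

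**Step 5: Conclusion.** Start from (7) and apply Steps 3–4 for $r=d+1,\dots,1$, stopping if a branch wins. The exceptional events have total probability at most $(3d+5)\eta=1/2$. Outside them, either some branch wins or the final set satisfies $\rho_0(V(S))\le1/2$. The latter is impossible because $C^\star\in V(S)$. The returned partition refines that of the winning branch, and Lemma B.1 completes the proof. □

## C Proofs of the Guarantees

### C.1 Proof of the upper bounds

*Proof of Theorem 4.1.* Fix any $h^\star\in\mathcal H$ with $\mathrm{err}(h^\star)\le\nu$.

**Part (a).** Write $\Gamma_j=\Gamma(\Pi_j)$. If $\Gamma_j\ge\theta^j$, Lemma B.2 bounds the conditional mean of $\Gamma_{j+1}$ by $7\Gamma_j/8$. Otherwise $\Gamma_{j+1}\le\Gamma_j<\theta^j$. Thus
$$\mathbb E\Gamma_{j+1}\le\tfrac78\mathbb E\Gamma_j+\tfrac18\theta^j,$$
and induction gives $\mathbb E\Gamma_j\le5\theta^j$. By Lemma B.1, the expected final error is at most $\mathrm{err}(h^\star)+\epsilon/2$. The algorithm does not depend on $h^\star$, so we may take the infimum over $h^\star$. Proposition 3.1 with $\eta=\epsilon/2$ then gives an accurate private protocol.

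A phase makes $O_d(1)$ offers, each based on a refinement of $\Pi_j$. By (2) and Lemma B.1, the expected number of purchases is at most a constant depending on $d$ times
$$\sum_{j<J}\theta^{-j}(\nu+5\theta^j)=O(\nu/\epsilon+J).\tag{8}$$
Here $J=O(\log(1/\epsilon))$.

A buyer-side protocol can replace each offer by buying $n=\lceil\lambda\rceil$ records and keeping each with probability $\lambda w(z)/n$. The analysis is unchanged, and the cost is $O_d(\sum_{j<J}\theta^{-j})=O_d(1/\epsilon)$.

**Part (b).** Take an online learner with mistake bound $L$ and initial predictor $f_0$. For $t=0,\dots,L-1$, run $\mathrm{Offer}(\mathbf 1\{f_t(x)\ne y\},1/\epsilon)$ one provider at a time, stopping at the first sale. Give that record to the learner to obtain $f_{t+1}$. If there is no sale, or the sequence is no longer realizable, keep $f_t$.

Say that step $t$ *fails* if it purchases no clean record. Given the past, with $e_t=\mathrm{err}(f_t)>0$, there is no sale with probability at most $\exp(-e_t/\epsilon)\le\epsilon/e_t$. A record that is not clean is purchased with probability at most $\nu/e_t$. If no step fails, the learner has made $L$ mistakes on a sequence labeled by $h^\star$, so $f_L=h^\star$. Consequently,
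$$\mathbb E\min_te_t\le\nu+\sum_{t<L}\mathbb E\big[e_t\mathbf 1\{\text{step }t\text{ fails}\}\big]\le(L+1)(\nu+\epsilon).$$

Let $j_0\le J$ be the largest index with $\theta^{j_0}\ge\min\{1,(L+1)(\nu+\epsilon)\}$. Start Algorithm 1 at phase $j_0$, from the partition generated by $f_0,\dots,f_L$. Lemma B.1 gives $\mathbb E\Gamma_{j_0}\le\theta^{j_0}$, so the induction in part (a) applies. The term $J$ in (8) becomes $J-j_0=O_L(1+\log(1+\nu/\epsilon))$. Since $d\le L$, the total cost is $O_L(1+\nu/\epsilon)$.

**Part (c).** We use the standard random-hyperplane argument. Let $W_1,\dots,W_k$ be independent isonormal Gaussian processes on the Hilbert space, and partition $\mathcal X$ by the signs of $W_1(v_x),\dots,W_k(v_x)$. For every $x$,
$$\Pr\big\{\mathrm{sign}\big(W_j(u_{h^\star})W_j(v_x)\big)=h^\star(x)\big\}\ge1-\frac{\arccos\gamma}\pi\ge\frac12+\frac\gamma\pi.$$
The majority of these $k$ votes is constant on cells. Hoeffding's inequality gives $\mathbb E\,\mathrm{err}(\Pi)\le\mathrm{err}(h^\star)+e^{-2k\gamma^2/\pi^2}$. For large $k$, one private histogram suffices. □

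### C.2 Proof of the matching lower bounds

Fix a protocol satisfying (1), with cost $m$, and put $B=(R+1)e^{\alpha N}$.

**Lemma C.1** (Factorization)**.** *Fix a set $I$ of providers and all records outside $I$. Stop the protocol when it ends or when a member of $I$ sends `sell`, before the disclosure. There are a measure $\mu$ of mass at most $B$ and functions $\varphi_i$ with values in $[0,1]$ such that, for all $(z_i)_{i\in I}$, the stopped history has law*
$$\mu(dt)\prod_{i\in I}\varphi_i(t,z_i).$$

*Proof.* Fix the buyer's coins and a reference record $z^\circ$. If a possible stopped history $t$ ends with a sale from $I$, let $t^-$ be $t$ without that message. Otherwise let $t^-=t$. By (1),
$$L_i(t,z)\le L_i(t^-,z)\le e^\alpha L_i(t^-,z^\circ),\qquad i\in I.$$
Set $\varphi_i(t,z)=L_i(t,z)/(e^\alpha L_i(t^-,z^\circ))$. Let $\mu(t)$ be $e^{\alpha|I|}$ times the probability of reaching $t^-$ when all members of $I$ hold $z^\circ$. This gives the stated product.

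The map $t\mapsto t^-$ is injective, and the histories of each of the $R+1$ possible lengths have total probability at most one. So $\mu$ has mass at most $B$. Finally, average over the coins. □

**Lemma C.2** (Hidden targets)**.** *Suppose $\mathcal H$ has no positive margin, and let $\delta>0$. There are a record $z^\circ=(x^\circ,y^\circ)$, a finitely supported random $h\in\mathcal H$ with $h(x^\circ)=y^\circ$, and distributions $Q_h$ on $\mathcal X$ such that*
$$\mathbb E_h\big|\mathbb E_{x\sim Q_h}h(x)\psi(x)\big|\le\delta\qquad\text{for all }\psi:\mathcal X\to[-1,1].\tag{9}$$

*Proof.* The discrepancy of a finite sign matrix $M$ is the minimum, over distributions $p$ on its entries, of the largest value of $|\sum_{(h,x)\in A\times A'}p(h,x)M_{hx}|$ over rectangles $A\times A'$. Margin and discrepancy agree within an absolute constant factor (Linial & Shraibman, 2009).

If all finite submatrices of $(h(x))_{h,x}$ had margin at least some $\gamma>0$, a pointwise cluster point of the corresponding Gram matrices would give $\mathcal H$ a positive margin. Hence some finite submatrix has discrepancy at most $\delta/8$, with witness $p$.

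Splitting sign vectors into four rectangles and using bilinearity gives $|\sum p(h,x)h(x)\chi(h)\psi(x)|\le\delta/2$ for all $\chi,\psi$ with values in $[-1,1]$. Draw $h$ from the marginal of $p$ and put $Q_h=p(\cdot\mid h)$. This gives (9) with $\delta/2$. Fix any $x^\circ$ and condition on the more likely value of $h(x^\circ)$, which at most doubles the bound. □

*Proof of Theorem 4.2(a).*

**Step 1: One informative component among $k$.** Let $8k\epsilon\le1$, and draw $h_1,\dots,h_k$ independently from Lemma C.2. Let $P_0$ put mass $1-8k\epsilon$ on $z^\circ$ and mass $8\epsilon$ on each of $k$ components. Component $j$ has features from $Q_{h_j}$ and independent fair labels. Let $P_j$ be the same, except that component $j$ is labeled by $h_j$. Write $\Pr_j$ for probabilities under $P_j$, averaged over the draws.

Under $P_j$, the hypothesis $h_j$ has error $4\epsilon(k-1)$, and every $f$ satisfies
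$$\mathrm{err}(f)-\mathrm{err}(h_j)\ge8\epsilon\,Q_{h_j}(f\ne h_j).$$
If $4\epsilon(k-1)\le\nu$, accuracy therefore forces $Q_{h_j}(\hat f\ne h_j)$ to have mean at most $1/8$.

**Step 2: Reports cannot identify that component.** Let $I$ be the set of providers drawn from component $j$, and let $E_j$ be the event that none of them sells. Condition on $I$ and on the records outside $I$. These are independent of $h_j$ and have the same law under $P_0$ and $P_j$. Apply Lemma C.1.

For fixed $t$ and $i$, the means of $\varphi_i(t,\cdot)$ under the two versions of component $j$ differ by
$$\tfrac12\mathbb E_{x\sim Q_{h_j}}h_j(x)\big\{\varphi_i(t,(x,1))-\varphi_i(t,(x,-1))\big\}.$$
Telescoping the product and using (9) gives
$$|\mathrm{Pr}_j(E_j)-\mathrm{Pr}_0(E_j)|\le NB\delta.\tag{10}$$

On $E_j$, the output is a function $\hat f_t$ of the stopped history, and $Q_{h_j}(\hat f_t\ne h_j)=\frac12-\frac12\mathbb E_{Q_{h_j}}h_j\hat f_t$. In the correlation term, bound the product of the $\varphi_i$ by one and use (9). Together with Step 1, this gives $\frac18\ge\frac12\Pr_j(E_j)-\frac12B\delta$, that is,
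$$\mathrm{Pr}_j(E_j)\le\tfrac14+B\delta.\tag{11}$$

**Step 3: Counting purchases.** The numbers $N$ and $B$ depend only on the protocol, so we may let $\delta\to0$.

For $k=1$ we have $P_1\in\mathcal P_0$, and (11) gives $m\ge3/4$. If $k=\lfloor\nu/(4\epsilon)\rfloor\ge1$, then all of $P_0,\dots,P_k$ lie in $\mathcal P_\nu$. By (10) and (11),
$$m\ge\sum_{j=1}^k\mathrm{Pr}_0(E_j^c)\ge k\big\{\tfrac34-(N+1)B\delta\big\}.$$
This proves the bound on $m(\epsilon,\nu)$.

For a buyer-side protocol, take $k=1$ and work under $P_1$. Given $h_1$ and the history, Bayes' rule and (1) show that an unsold provider belongs to component 1 with probability at most $8\epsilon e^\alpha$. The next seller is determined by the history. The expected number of purchases from component 1 is therefore at most $8\epsilon e^\alpha m$. By (11) it is at least $3/4-B\delta$. □

A class of infinite Littlestone dimension realizes all thresholds on arbitrarily long sequences of points. This is a theorem of Shelah (see Alon et al., 2019b). Theorem 4.2(b) is therefore the case $d=1$ of the next proposition, which also gives the first inequality in (4).

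**Proposition C.3.** *Suppose that, for every $T$, there are points $x_1,\dots,x_T$ on which $\mathcal H$ realizes every sign sequence that starts with $-1$ and has exactly $d$ sign changes. Then $m(\epsilon,0)\ge d\log(1/(2\epsilon))$.*

*Proof.* Fix an $(\epsilon,0)$-accurate protocol of cost $m$. Add a provider $0$ that holds the test record and is never addressed.

**Step 1: Reduction to order types.** Let $\sigma$ be a list of distinct providers from $\{1,\dots,N\}$. Define the following functions of $(z_0,\dots,z_N)$.

- $A_{\sigma,i}$ is the probability that the list of sellers begins with $\sigma$ followed by $i$.
- $A_{\sigma,\pm}$ is the probability that the list equals $\sigma$ and that $\hat f$ predicts $\pm1$ at the test point.

Color each $(N+1)$-subset of $\{x_1,\dots,x_T\}$ by the values of all these functions, rounded to multiples of $1/n$, under all assignments of its points to providers and all labelings. For large $T$, Ramsey's theorem gives a monochromatic subset $W_n$ of size $n$.

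For distinct features in $W_n$, each function is thus within $1/n$ of a function of the labels and the order of the features alone. Along a subsequence of multiples $n$ of $2d$, these converge to functions $a_{\sigma,i}$ and $a_{\sigma,\pm}$.

**Step 2: Unsold records cannot be compared.** Fix one of the functions associated with $\sigma$, a labeling and an order. Let $j,j'\notin\sigma$ be adjacent in the order. Either may be provider $0$ or the next seller $i$. Let $a$ and $a'$ be the limiting values before and after exchanging their positions, with each provider keeping its label.

Place the other providers at the two ends of $W_n$. This leaves $n'=n-N+1$ consecutive points of $W_n$ for $j$ and $j'$, which we index by $1,\dots,n'$. Apply Lemma C.1 with $I=\{1,\dots,N\}\setminus\sigma$, and treat the indicator of the prediction, if present, as the factor of provider $0$. As a function of the two positions, the probability has the form
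$$A(u,v)=\int\varphi_t(u)\psi_t(v)\,\mu'(dt),\qquad0\le\varphi_t,\psi_t\le1,$$
where $\mu'$ has mass at most $B$. Hilbert's inequality, $|\sum_{u\ne v}\varphi(u)\psi(v)/(v-u)|\le\pi\|\varphi\|_2\|\psi\|_2$, yields
$$\big(|a-a'|-o(1)\big)\,n'(H_{n'}-1)\le\Big|\sum_{u\ne v}\frac{A(u,v)}{v-u}\Big|\le\pi Bn'.$$
Since $H_{n'}\to\infty$, we have $a=a'$.

The positions of the members of $\sigma$ cut the order into *gaps*, and adjacent exchanges generate all permutations within gaps. Hence $a_{\sigma,i}$ and $a_{\sigma,\pm}$ do not change when a provider outside $\sigma$ moves within its gap and keeps its label.

**Step 3: A limiting experiment.** Let $U_0,\dots,U_N$ be i.i.d. uniform on $[0,2d]$. Label this interval by starting with $-1$ and switching at each odd integer. Map $U_i$ to point number $\lceil nU_i/(2d)\rceil$ of $W_n$. This defines a distribution in $\mathcal P_0$, under which ties have probability tending to zero.

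In the limit we obtain a random list $\Sigma$ and a prediction whose conditional probabilities are the functions $a$. The expected length of $\Sigma$ is at most $m$, and the prediction is wrong with probability at most $\epsilon$. The functions $a_{\sigma,\pm}$ do not depend on the test label, and their sum does not depend on $U_0$.

**Step 4: Progress per purchase.** For each odd $c<2d$, let $l_c$ and $r_c$ be the distances from $c$ to the nearest purchased $U_i$ on its left and right, capped at one. Put $Z=-\sum_c\log(l_cr_c)$, which is zero before any purchase. Let $\Delta_{\sigma,i}$ be the increase of $Z$ when $i$ is appended to $\sigma$.

Condition on all $U_j$ with $j\ne i$, on $\lfloor U_i\rfloor$, and on the gap containing $U_i$. Then $a_{\sigma,i}$ is constant, and $U_i$ is uniform on an interval. If that interval is $(c-l_c,c)$ or $(c,c+r_c)$, then $\Delta_{\sigma,i}$ is minus the logarithm of a uniform variable on $(0,1)$ and has mean one. Otherwise it is zero. The final value of $Z$ therefore satisfies
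$$\mathbb EZ=\sum_{\sigma,i}\mathbb E[a_{\sigma,i}\Delta_{\sigma,i}]\le\sum_{\sigma,i}\mathbb Ea_{\sigma,i}=\mathbb E|\Sigma|\le m.$$

Given $U_1,\dots,U_N$ and $\Sigma$, the law of the prediction is the same for all $U_0\in(c-l_c,c+r_c)$, while the correct label switches at $c$. This interval contributes error at least $\min\{l_c,r_c\}/(2d)\ge l_cr_c/(2d)$. By Jensen's inequality,
$$\epsilon\ge\frac1{2d}\sum_c\mathbb E[l_cr_c]\ge\frac12e^{-\mathbb EZ/d}\ge\frac12e^{-m/d}.\qquad\square$$

### C.3 Proof of the bounds on pool size

*Proof of Theorem 4.4.*

**Step 1: The protocol.** Let $\kappa=C_0d$ and $n=\lceil C_1d/\epsilon\rceil$, for large absolute constants $C_1\ge C_0$. Take a group of $n'=\lceil n/q\rceil$ providers. Each secretly becomes *willing* with probability $n/n'\le q$. Unwilling providers always refuse, so any sequence of refusals has probability in $[e^{-\alpha},1]$, and (1) holds.

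Let $T=\lceil10\log_2(2n/\kappa)\rceil$. In round $t=0,\dots,T-1$, the buyer broadcasts
$$v_t(x,y)=2^{\#\{s<t:\ h_s(x)\ne y\}},\qquad W_t=n(1.1)^t.$$
Each willing unsold provider sells with probability $p_i=\min\{1,\kappa v_t(z_i)/W_t\}$. The buyer then chooses $h_t\in\mathcal H$ consistent with all purchases so far. Let $\bar h=T^{-1}\sum_th_t$. The output is the majority vote of $\mathrm{sign}(\bar h)$ over three independent groups. Since $\alpha\le1$, this uses $O(d/(\alpha\epsilon))$ providers.

**Step 2: Cost.** Let $V_t$ be the sum of $v_t$ over the willing records, and let $s_i$ indicate a sale in round $t$. A willing record misclassified by $h_t$ is still unsold, so it has $s_i=0$ and $p_i<1$. Therefore
$$V_{t+1}-V_t\le\frac{W_t}\kappa\sup_{h\in\mathcal H}\sum_i(p_i-s_i)\mathbf 1\{h(x_i)\ne y_i\},$$
where the sum runs over the willing providers that were unsold before the round.

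The expected supremum of a Rademacher sum over $k$ points, indexed by a family of VC dimension $d$, is $O(\sqrt{dk})$. By symmetrization, the supremum above has conditional mean $O(\sqrt{d\sum_ip_i})=O(\sqrt{d\kappa V_t/W_t})$. For large $C_0$, the conditional mean of $V_{t+1}-V_t$ is thus at most $0.1\sqrt{V_tW_t}$.

Induction and Jensen's inequality give $\mathbb EV_t\le W_t$. Each round has at most $\kappa$ expected purchases, so the total cost is at most $3\kappa T=O(d\log(1/\epsilon))$.

**Step 3: Accuracy.** Suppose a willing record is misclassified in $k\ge1$ rounds. In the last of them $p_i<1$, so $2^{k-1}<W_T/\kappa$. Hence $k<0.1T+T\log_21.1<T/4$, and $y\bar h(x)>1/2$ on every willing record.

Theorem 1 of Høgsgaard & Larsen (2025) implies the following. With probability at least $1-\delta$ over $k$ i.i.d. records, every convex combination $\bar h$ of members of $\mathcal H$ with $y\bar h(x)>1/2$ on all of them satisfies
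$$P\big(Y\bar h(X)\le0\big)=O\Big(\frac{d\log^2(e+k/d)+\log(1/\delta)}k\Big).$$
The expected supremum of this error is therefore $O((d/(k+1))^{2/3})$.

We now follow Aden-Ali et al. (2024). Put $p(z)=\Pr\{y\bar h(x)\le0\}$ and $R_j=\{z:2^{-j}<p(z)\le2^{1-j}\}$ for $j\ge1$. The willing records in $R_j$ form an i.i.d. sample from $P(\cdot\mid R_j)$. Its size $k$ is binomial with mean $nP(R_j)$, so $\mathbb E(k+1)^{-1}\le1/(nP(R_j))$.

Applying the preceding bound to this conditional distribution gives $2^{-j}\lesssim(d/(nP(R_j)))^{2/3}$, or $P(R_j)\lesssim2^{3j/2}d/n$. The majority of three has expected error at most
$$3\,\mathbb E_Pp^2\lesssim\sum_{j\ge1}4^{-j}2^{3j/2}\frac dn\lesssim\frac dn,$$
which is at most $\epsilon$ for large $C_1$.

**Step 4: The second inequality in (4).** Put mass $1-4\epsilon$ on $z^\circ=(0,-1)$. Put mass $p=4\epsilon/d$ on each of the points $1,\dots,d$, and give these points independent fair labels, fixed across providers.

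Fix a point $j$ and the labels of the other points. Let $I$ be the set of providers at $j$, and form $z'$ from the data $z$ by replacing their records with $z^\circ$. By (1), every complete history with no sale from $I$ is at least $e^{-\alpha|I|}$ times as likely under $z$ as under $z'$, whichever label $j$ has.

The data $z'$ are i.i.d. from a distribution in $\mathcal P_0$. Given $z'$, each provider belongs to $I$ with probability at most $2p$, independently of the run on $z'$. The two laws of the history, for the two labels of $j$, therefore share mass at least
$$1-\alpha\mathbb E|I|-2pm=1-(\alpha N+2m)p.$$
So $\hat f(j)$ is wrong with probability at least half of this quantity. Summing over $j$ gives $\epsilon\ge2\epsilon\{1-(\alpha N+2m)p\}$, which is the claim. □

## D Extended Related Work

### D.1 Data acquisition and partial disclosure

Ghosh & Roth (2011) study data purchase when providers' costs are correlated with their private data. Abernethy et al. (2015) post prices that depend on the offered record, without protecting refusals. Releasing a record with probability at most $1-e^{-\alpha}$ is the mechanism of one-sided differential privacy (Kotsogiannis et al., 2020). Murakami & Kawamoto (2019) likewise separate protected outputs from outputs that reveal the input. Our offers use this device, with the number of revealing outputs as the cost.

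### D.2 Learning from few raw examples

The buyer-side column of Corollary 4.3 is a local-model counterpart of the dichotomy of Alon et al. (2019a), whose upper bound was sharpened by Hopkins et al. (2022).

It is known that filtering can leave logarithmically many examples in the noiseless case (Freund, 1995). Głuch & Urbanke (2021) learn from $O(d\,\mathrm{polylog}(1/\epsilon))$ random counterexamples. The upper bound in Theorem 4.4 combines the reweighting of Clarkson (1995) and Freund (1995) with the majority-of-three analysis cited in its proof.

With noise, Balcan & Hanneke (2012) obtain query complexities of order $d\nu^2/\epsilon^2$, up to logarithms, for class-conditional queries on a visible unlabeled pool. Kane et al. (2019) and Filmus et al. (2022) count examples exchanged between parties that hold whole datasets. The upper bound of Filmus et al. multiplies the number of noisy examples by logarithmic factors. In our model each party holds one record, unsold features are protected, and the noise term and the logarithmic term add.

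### D.3 Origins of the proof techniques

Sampling by the probability of the opposite label is local case-control sampling (Fithian & Hastie, 2014).

The quantities $\rho_r$ are modeled on the shattering probabilities of Hanneke (2012) and Goel et al. (2023). Yu & Blanchard (2026) estimate such probabilities from samples and assume an additional dimension bound against adaptive adversaries. In our setting, independent branches and fixed witnesses handle adaptivity for every VC class. The witness argument is inspired by the fractional Helly theorem of Matoušek (2004).

Proposition C.3 combines a Ramsey reduction, as used for private learning by Alon et al. (2019b), with the Hilbert-matrix test for triangular truncation (Kwapień & Pełczyński, 1970).
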